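\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\bbr}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\ESC}{\mathit{ESC}}
\newcommand{\SEL}{\mathit{SEL}}

\begin{document}

\title{A Subexponential Enumerator for Quadratic Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stromberg's class of algorithms for the point of a polyhedron nearest to $p$ has one member for each way of listing, in advance and without reference to $p$, the faces that cover each face. We ask whether any member is subexponential, and show that one is. For $m\geq n$ there is a single linear order on sets of row numbers such that trying faces in this order finds the nearest point in $\exp O(\sqrt{n\log m\log(2m/n)})$ steps, for every system of $m$ inequalities in $\bbr^n$, every $p$ and every starting point. The same order gives a deterministic pivot rule for linear programming with this bound. Like Bland's rule, it has no memory and chooses among improving edges by row numbers alone. The order comes from a random choice made once for all inputs. In contrast, lexicographic order is exponential even on half of a cube.
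\end{abstract}

\vskip 10pt
\noindent{\bf 2020 Mathematics Subject Classification: } 90C20, 90C05, 90C49

\section{Introduction}

Let $\cP=\{x\in\bbr^n\mid Ax\leq b\}$ be a nonempty polyhedron whose rows $a_ix\leq b_i$ are numbered by $[m]=\{1,\dots,m\}$, and let $p\in\bbr^n$. The system may be redundant or degenerate. We take $m\geq n$ and $m\geq 3$, which can be arranged by repeating a row. For $x\in\cP$ we write $\cS(x)\subseteq[m]$ for the set of rows that are tight at $x$, and $r(x)$ for their rank. A set $H\subseteq[m]$ is \emph{independent} if the vectors $a_i$, $i\in H$, are linearly independent. We put $\cA_H=\{x\mid a_ix=b_i\hbox{ for } i\in H\}$ and $\cP_H=\cP\cap\cA_H$, and write $\pi_H$ for the orthogonal projection of $p$ onto $\cA_H$. The notion of escape in the following definition is that of Stromberg \cite{str}.

\begin{definition}
\label{de:exit}
For $x\in\cP$ and $H\subseteq\cS(x)$, let $\ESC(H,x)$ be the last point of $\cP$ on the segment from $x$ to $\pi_H$. It is an \emph{escape} if it differs from $x$. The point $x$ is \emph{stationary} if $x=\pi_{\cS(x)}$. An \emph{exit} at a stationary point $x$ is an independent set $R\subseteq\cS(x)$ with $|R|=r(x)-1$ for which $\ESC(R,x)$ is an escape. Such an escape is an \emph{ascent}.
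\end{definition}

An escape $\ESC(H,x)$ lies in $\cP_H$ and is strictly nearer to $p$ than $x$ is. If $x$ is not stationary then $\ESC(\cS(x),x)$ is an escape, because the other rows are slack. This escape either equals $\pi_{\cS(x)}$, and is then stationary, or has tight rows of rank greater than $r(x)$. So at most $n$ repetitions bring us to a stationary point, and no tight row is lost on the way. We call this \emph{settling} $x$. If $R$ is an exit at $x$, we write $x^R$ for the result of settling $\ESC(R,x)$.

\begin{algorithm}
\label{al:main}
Let $x\in\cP$, and let $\prec$ be a linear order on the subsets of $[m]$ with at most $n$ elements.
\end{algorithm}
\vskip -15pt
\begin{align*}
&\hbox{settle } x.\\
&\hbox{while there is an exit at } x\ \{\\
&\qquad \hbox{set } R\leftarrow\hbox{the $\prec$-first exit at } x,\quad x\leftarrow x^R.\\
&\}
\end{align*}

Apart from a small repair (Remark 1), this is Algorithm 1.1 of \cite{str} with the full rank refinement of the \emph{simple enumerator}. The order in which that enumerator lists its sets is left unspecified there. The general member of the class in \cite{str} attaches a list to each face, and takes the first entry of the list that gives an escape. The lists depend neither on $p$ nor on the earlier iterates. Termination is proved in \cite{str} by counting faces, which gives a bound that is at least exponential even for a simplex. Our question is whether the lists can be chosen so that the number of escapes is subexponential for every $p$ and every starting point.

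We show in Theorem \ref{th:main} that they can, and that they need not even be adapted to $\cP$. One order $\prec$, depending only on $m$ and $n$, limits Algorithm \ref{al:main} to
\begin{equation}
\exp O\Bigl(\sqrt{n\,\log m\,\log(2m/n)}\Bigr)
\label{eq:bound}
\end{equation}
escapes on all inputs. This is always at most $m^{O(\sqrt n)}$, and it is $\exp O(\sqrt{n\log n})$ when $m=O(n)$.

Subexponential bounds of this general shape are known for the Random-Facet rule of Kalai \cite{kal} and of Matou\v sek, Sharir and Welzl \cite{msw}. G\"artner \cite{gar} extended the method to an abstract class that includes nearest point problems, and for linear programming Hansen and Zwick \cite{hz} reduced the exponent to $O(\sqrt{n\log(2m/n)})$. These rules are randomized and keep a recursion stack, so they lie outside the class of \cite{str}. The role of the stack is discussed in \cite{fhz}, where it is explained that the analysis does not carry over to Bland's rule with randomly numbered rows.

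For fixed orders the known results are negative. Lexicographic order amounts to Bland's rule, which is exponential \cite{ac}, and Disser and Mosis \cite{dm} transfer this and other lower bounds to Wolfe's nearest point method. Disser, Loho, Maat and Mosis \cite{dlmm} prove a superpolynomial lower bound for every deterministic rule with few memory states that sees only the relative order of the improving indices. Our rule is not of that kind, since it reads the whole set of tight rows. We know of no earlier subexponential bound on general polyhedra for a rule, deterministic or randomized, that uses only the current tight rows and the set of improving moves.

\medskip
\noindent\textit{Remark 1.} The algorithm printed in \cite{str} stops at any stationary point of rank $1$, whereas we go on to try $R=\emptyset$. The extra trial is needed. If $\cP=\{x\in\bbr^2\mid 0\leq x_2\leq x_1\}$ and $p=(2,-1)$, then the origin is visible from $p$ and has an ascent to $(1/2,1/2)$. This is a stationary point of rank $1$, but the nearest point is $(2,0)$. A run of the printed version is an initial part of a run of ours, so the upper bound applies to both.
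\medskip

We will say that $H\subseteq[m]$ is \emph{open} at a stationary point $x$ if it is contained in an exit at $x$. Subsets of open sets are open. The first part of the next lemma is essentially Theorems 1.2 and 1.3 of \cite{str} applied to a face, and we include a direct proof.

\begin{lemma}
\label{le:open}
Let $x$ be stationary.
\begin{enumerate}
\item[(i)] An independent set $H\subseteq\cS(x)$ is open at $x$ if and only if $x$ is not the nearest point of $\cP_H$ to $p$.
\item[(ii)] Let $R$ be an exit at $x$ and let $H\subseteq R$. If $H$ is not open at $x^R$, then it is not open at any stationary $z$ with $\|z-p\|\leq\|x^R-p\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $H$ is contained in an exit $R$, then $\ESC(R,x)$ is a point of $\cP_H$ nearer to $p$ than $x$. Conversely, suppose that $y\in\cP_H$ is nearer than $x$, so that $(p-x)\cdot(y-x)>0$. Let $N$ be the null space of the rows in $\cS(x)$. Since $x$ is stationary, $p-x\in N^\perp$. The cone
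$$\{d\in N^\perp\mid a_id\leq0\hbox{ for }i\in\cS(x),\ \ a_id=0\hbox{ for }i\in H\}$$
is pointed and contains the projection of $y-x$ onto $N^\perp$. It therefore has an extreme ray $d$ with $(p-x)\cdot d>0$. The rows of $\cS(x)$ that vanish on $d$ have rank $r(x)-1$ and include $H$, so we can extend $H$ to a basis $R$ for them. Then $\cA_R=x+N+\bbr d$, and $\pi_R-x$ is a positive multiple of $d$. A short step in this direction stays in $\cP$, so $R$ is an exit. This proves (i).

In (ii) we have $H\subseteq\cS(x^R)$, so by (i) the point $x^R$ is the nearest point of $\cP_H$. If $H$ were open at $z$, then $\cP_H$ would contain a point strictly nearer than $z$, which is impossible.
\end{proof}

Taking $H=\emptyset$ shows that Algorithm \ref{al:main} stops only at the nearest point of $\cP$. It does stop, because the distance to $p$ decreases and a stationary point is determined by its tight rows.

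The \emph{diagram} of a problem $(A,b,p)$ is the set of triples $(\cS(x),R,\cS(x^R))$, where $x$ is stationary and $R$ is an exit at $x$. It determines which sets are open at each stationary point and where each exit leads. The only further use we make of the geometry is to show that there are few diagrams. The argument is that of Goldberg and Jerrum \cite{gj}. It rests on the form of Warren's theorem given there: $s\geq v$ real polynomials of degree at most $\delta$ in $v$ variables take at most $(8e\delta s/v)^v$ sign patterns in $\{-,0,+\}^s$.

\begin{lemma}
\label{le:count}
For given $m$ and $n$ there are at most $\exp O(m^6)$ diagrams.
\end{lemma}

\begin{proof}
Fix $W,R\subseteq[m]$. We can decide whether $W=\cS(x)$ for a stationary point $x$ with exit $R$, and if so find $\cS(x^R)$, using $O(m)$ rank computations, projections and ratio tests. By Gaussian elimination this takes at most $h=O(m^4)$ rational operations and sign tests, starting from the $v=mn+m+n\leq3m^2$ entries of $A$, $b$ and $p$. The computation tree has at most $3^h$ tests. Each tested quantity is a quotient of two polynomials of degree at most $2^h$ in the entries. Taking all pairs $W,R$ together, the diagram is determined by the signs of at most $2\cdot4^m3^h$ such polynomials. By Warren's theorem the number of sign patterns is $\exp O(v(h+m))=\exp O(m^6)$.
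\end{proof}

We now construct the order. Random-Facet holds one tight row fixed until the problem has been solved on the corresponding facet. An algorithm without memory cannot tell the row it has been holding from a row that has just become tight. It can hold the row of highest priority, but it is then interrupted whenever a row of still higher priority turns up. We will accept these interruptions, at the price of a factor polynomial in $m$ at each level of the recursion. To make that price affordable we hold a block of roughly $\sqrt n$ rows at each level, so that there are only roughly $\sqrt n$ levels.

The levels are arranged in \emph{stages} $i=0,1,\dots,\lfloor\log_2n\rfloor$, each of which halves a bound on the number of rows not yet held. Let $g_i$ be an integer with $1\leq g_i\leq m$, to be chosen later, and put
$$n_i=n/2^i,\qquad L_i=\lfloor n_i/(2g_i)\rfloor+1.$$
Partition $[m]$ into $g_i$ groups of size at most $\lceil m/g_i\rceil$. Let $\cB_i$ be the family of all sets of $L_i$ rows that lie within one group. Stage $i$ consists of $2g_i$ consecutive \emph{levels}, and the members of $\cB_i$ are the \emph{blocks} of each of these levels. We number all the levels $j=1,\dots,D$, where $D=\sum_i2g_i\leq2m^2$.

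\begin{definition}
\label{de:order}
A \emph{labeling} assigns distinct numbers $\rho_j(B)\in(0,1)$ to the blocks $B$ of each level $j$. We also set $\rho_j(\emptyset)=1$. Let $R\subseteq[m]$ with $|R|\leq n$. The \emph{code} of $R$ is the sequence $B_1,\dots,B_D$ in which $B_j$ is the block of level $j$ with least label among those contained in $R\setminus(B_1\cup\dots\cup B_{j-1})$, and $B_j=\emptyset$ if there is no such block. The \emph{order of the labeling} compares sets $R$ by comparing the sequences $(\rho_1(B_1),\dots,\rho_D(B_D))$ lexicographically.
\end{definition}

The union of the code of $R$ is all of $R$. To see this, suppose that at most $n_i$ rows of $R$ remain when stage $i$ begins, as is true for $i=0$. Since $2g_iL_i>n_i$, the empty set is chosen at some level of the stage. At that level each group contains at most $L_i-1$ of the remaining rows, so at most $g_i(L_i-1)\leq n_i/2$ rows remain. In the last stage $n_i/2<1$, so none remain. It follows that distinct sets have distinct codes, and Definition \ref{de:order} gives a linear order.

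The first exit can be found one block at a time. For $H\subseteq[m]$ and stationary $x$, define the set of \emph{candidates} at level $j$ by
$$\cC_j(H,x)=\{B\mid B\hbox{ is a block of level }j,\ B\cap H=\emptyset,\ H\cup B\hbox{ is open at }x\}.$$
This set depends on $j$ only through its stage and does not involve the labeling. Since subsets of open sets are open,
\begin{equation}
\cC_j(H',x)\subseteq\cC_j(H,x)\qquad\hbox{whenever }H\subseteq H'.
\label{eq:mono}
\end{equation}
For $1\leq j\leq D+1$ define the procedure
\begin{align*}
&\SEL_j(H,x)\ \{\\
&\qquad\hbox{for each } l=j,\dots,D\ \{\\
&\qquad\qquad\hbox{set } B_l\leftarrow\hbox{the member of }\cC_l(H,x)\cup\{\emptyset\}\hbox{ with least }\rho_l,\\
&\qquad\qquad H\leftarrow H\cup B_l.\\
&\qquad\}\\
&\qquad\hbox{return } H\\
&\}
\end{align*}

\begin{lemma}
\label{le:greedy}
If there is an exit at $x$, then the first exit in the order of the labeling is $\SEL_1(\emptyset,x)$, and the sets $B_1,\dots,B_D$ selected by the procedure are its code.
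\end{lemma}

\begin{proof}
The set $H$ is open throughout the procedure, so its final value lies in some exit $R$. Let $R'$ be any exit whose code begins with $B_1,\dots,B_{j-1}$, and let $B_j'$ be the next term of that code. Every block of level $j$ in $R'\setminus(B_1\cup\dots\cup B_{j-1})$ is a candidate when $B_j$ is selected. Hence $\rho_j(B'_j)\geq\rho_j(B_j)$, with equality if $B_j\subseteq R'$. By induction the code of $R$ is $B_1,\dots,B_D$, and so $R$ is the union of these sets. Any other exit has a larger label at the first level where its code differs.
\end{proof}

We need two sampling properties of the labeling, similar to those of $\varepsilon$-nets \cite{hw}. The \emph{$(j,H)$-path} from a stationary point $x$ is the sequence $y_0=x,y_1,\dots$ defined as follows. If $R=\SEL_j(H,y_s)$ is an exit at $y_s$ then $y_{s+1}=y_s^R$, and otherwise the sequence ends. The path is finite, and it involves only the labels of levels $j,\dots,D$.

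For $j\leq D$, let $\Lambda_j(H,x)$ list the distinct members of the sets $\cC_j(H,y_s)$ along the $(j,H)$-path from $x$, in order of first appearance. Ties are broken by a fixed rule that ignores the labels. Let $\Lambda_j^+(H,x)$ be the list formed in the same way from the sets $\cC_j(H,y_s)$ along the $(j+1,H)$-path from $x$.

\begin{definition}
\label{de:good}
Let $Q\geq1$. A labeling is \emph{$Q$-good} if the following hold for every problem $(A,b,p)$ of size $m\times n$, every stationary $x$, every $H\subseteq[m]$, every level $j$, and all integers $1\leq l\leq k$.
\begin{enumerate}
\item[(a)] If $\Lambda^+_j(H,x)$ has at least $l$ members, then one of its first $l$ members has $\rho_j\leq Q/l$.
\item[(b)] If $\Lambda_j(H,x)$ has at least $k$ members, then at most $3Qk/l$ of its first $k$ members have $\rho_j\leq Q/l$.
\end{enumerate}
\end{definition}

We obtain one labeling for all problems by a union bound, in the manner of Adleman \cite{adl}.

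\begin{lemma}
\label{le:good}
There is an absolute constant $c$ such that, for $Q=cm^6$, independent labels uniformly distributed on $(0,1)$ form a $Q$-good labeling with probability at least $1-2^{-m}$.
\end{lemma}

\begin{proof}
The labels are distinct with probability one. Fix the problem and $x,H,j,l,k$, and condition on the labels of all levels after $j$.

The list $\Lambda_j^+(H,x)$ is now fixed and is independent of $\rho_j$. So (a) holds trivially if $l\leq Q$, and otherwise it fails with probability at most $(1-Q/l)^l\leq e^{-Q}$.

The list $\Lambda_j(H,x)$ does depend on $\rho_j$. However, the step taken from $y_s$ depends on $\rho_j$ only through the labels of the members of $\cC_j(H,y_s)$, and these have all been listed by then. Thus the labels of the members listed so far determine whether there is a next member, and which block it is. That block has not been listed before, so its label is uniform and independent of the preceding ones. If the list ends, continue the sequence of labels with further independent uniform variables. The number $X$ of the first $k$ labels that are at most $Q/l$ is then binomial, with mean at most $\mu=Qk/l$. Since $\mu\geq Q$,
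$$\Pr(X>3\mu)\leq e^{-3\mu}\,\mathrm{E}\,e^X\leq e^{-3\mu+(e-1)\mu}\leq e^{-Q}.$$

Both lists depend on the problem and on $x$ only through the diagram and $\cS(x)$. Each of $\cS(x)$, $H$, $l$ and $k$ has at most $2^m$ relevant values. By Lemma \ref{le:count} there are therefore at most $2D\cdot16^m\exp O(m^6)$ distinct conditions. Each fails with probability at most $e^{-Q}$, and the lemma follows for large $c$.
\end{proof}

The proof of the main theorem measures a portion of the run by the number of candidates it meets, much as Kalai \cite{kal} measures one by the number of facets it meets.

\begin{theorem}
\label{th:main}
There is an absolute constant $C$ with the following property. For all $m\geq\max(n,3)$ there is a linear order $\prec$ such that, for every system $Ax\leq b$ with $m$ rows in $\bbr^n$, every $p\in\bbr^n$ and every starting point in $\cP$, Algorithm \ref{al:main} reaches the nearest point of $\cP$ to $p$ after at most
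$$\exp\Bigl(C\sqrt{n\,\log m\,\log(2m/n)}\Bigr)$$
escapes.
\end{theorem}

\begin{proof}
Let $\prec$ be the order of a $Q$-good labeling with $Q=cm^6$. Let $x_0,\dots,x_T$ be the stationary points of a run, and let $R_s$ be the exit taken at $x_s$. The run has at most $n+(n+1)T$ escapes, so it suffices to bound $T$, and we may assume $T\geq1$.

For $0\leq j\leq D$, a \emph{$j$-episode} is a maximal interval $I\subseteq\{0,\dots,T-1\}$ on which the first $j$ terms of the code of $R_s$ are constant. The union $H$ of these terms is the \emph{held set} of the episode. There is one $0$-episode, and each $(j-1)$-episode is partitioned into $j$-episodes. By Lemma \ref{le:greedy} we have $R_s=\SEL_{j+1}(H,x_s)$ throughout a $j$-episode. Its points therefore form an initial segment of the $(j+1,H)$-path from its first point.

Fix a stage, and write $\cC(H,x)$ for the set of candidates, which is the same at all its levels. For this stage, the \emph{width} of an episode $I$ with held set $H$ is the size of $\bigcup_{s\in I}\cC(H,x_s)$.

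Now fix a level $j$ of the stage and a $(j-1)$-episode $I$, with held set $H$ and width $k$. List its $k$ candidates as $B^{(1)},\dots,B^{(k)}$ in increasing order of $\rho_j$, and put $B^{(k+1)}=\emptyset$. We call the $j$th term of the code of $R_s$ the \emph{choice} at time $s\in I$. It is the member of $\cC(H,x_s)\cup\{\emptyset\}$ with least label. The first claim limits the number of interruptions.

\begin{claim}
\label{cl:return}
For $1\leq u\leq k+1$, at most $u$ of the $j$-episodes in $I$ have choice $B^{(u)}$.
\end{claim}

\begin{proof}
Put $B=B^{(u)}$, and consider the gap between two successive $j$-episodes with choice $B$. Let the first end at time $s_1$ and the second begin at time $s_2>s_1+1$. The set $H\cup B$ is contained in $R_{s_1}$ and is open at $x_{s_2}$. By Lemma \ref{le:open}(ii) it is also open at $x_{s_1+1}$. The choice at time $s_1+1$ is not $B$, so it must have a smaller label than $B$.

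Let $s$ be the last time in the gap at which the choice has a smaller label than $B$, and call that choice $B'$. The choice at time $s+1$ has a larger label than $B'$, so $H\cup B'$ is not open at $x_{s+1}$. Since $H\cup B'\subseteq R_s$, Lemma \ref{le:open}(ii) shows that $H\cup B'$ is never open again. Different gaps therefore give different blocks $B'$ among $B^{(1)},\dots,B^{(u-1)}$, and there are at most $u-1$ gaps.
\end{proof}

\begin{claim}
\label{cl:width}
If the $j$-episodes in $I$ have widths $k_1,k_2,\dots$, then
$$\sum_\alpha(1+k_\alpha^3)\leq30\,Q^2(1+k^3).$$
\end{claim}

\begin{proof}
By (\ref{eq:mono}) every $k_\alpha$ is at most $k$. Let $1\leq l\leq k$, and let $I'\subseteq I$ be a $j$-episode with first point $x'$, choice $B$ and width at least $l$. Its candidates form an initial segment of $\Lambda_j^+(H\cup B,x')$. By property (a), there are a time $s\in I'$ and a block $B'\in\cC(H\cup B,x_s)$ with $\rho_j(B')\leq Q/l$. By (\ref{eq:mono}) we also have $B'\in\cC(H,x_s)$. Since $B$ was the choice at time $s$, it follows that $B\neq\emptyset$ and $\rho_j(B)\leq Q/l$.

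On the other hand, the $k$ candidates of $I$ are the first $k$ members of $\Lambda_j(H,x)$, where $x$ is the first point of $I$. By property (b), the number $q$ of them with label at most $Q/l$ satisfies $q\leq3Qk/l$. So $B$ is one of $B^{(1)},\dots,B^{(q)}$, and Claim \ref{cl:return} gives
$$|\{\alpha\mid k_\alpha\geq l\}|\leq1+2+\dots+q\leq q^2\leq9Q^2k^2/l^2.$$
Consequently
$$\sum_\alpha k_\alpha^3=\sum_{l=1}^k\bigl(l^3-(l-1)^3\bigr)\,|\{\alpha\mid k_\alpha\geq l\}|\leq\sum_{l=1}^k3l^2\cdot\frac{9Q^2k^2}{l^2}=27Q^2k^3.$$
By Claim \ref{cl:return} again, the number of $j$-episodes in $I$ is at most $(k+1)^2\leq1+3k^3$. Adding the two bounds proves the claim.
\end{proof}

In stage $i$ every width is at most $|\cB_i|$. Apply Claim \ref{cl:width} at each of the $2g_i$ levels of the stage. It follows that each episode present at the beginning of the stage is divided into at most $(30Q^2)^{2g_i}(1+|\cB_i|^3)$ episodes by its end.

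On a $D$-episode the exit $R$ is constant. Each point of the episode is stationary of rank $|R|+1$, so it equals $\pi_{R\cup\{a\}}$ for some $a\in[m]$. These points are distinct, so there are at most $m$ of them. Therefore
\begin{equation}
T\leq m\prod_i(30Q^2)^{2g_i}\bigl(1+|\cB_i|^3\bigr).
\label{eq:product}
\end{equation}

It remains to choose the $g_i$. Put $\lambda_i=\log(4em/n_i)$, the logarithm being natural. Since $\lceil m/g_i\rceil\leq2m/g_i$ and $L_i>n_i/(2g_i)$, we have
\begin{equation}
|\cB_i|\leq g_i\binom{\lceil m/g_i\rceil}{L_i}\leq m\Bigl(\frac{2em}{g_iL_i}\Bigr)^{L_i}\leq m\,e^{\lambda_iL_i}\leq4em^2\exp\Bigl(\frac{n_i\lambda_i}{2g_i}\Bigr).
\label{eq:blocks}
\end{equation}
As $\log Q=O(\log m)$, the bound (\ref{eq:product}) becomes
\begin{equation}
\log T=O\Bigl(\sum_i\Bigl(g_i\log m+\frac{n_i\lambda_i}{g_i}\Bigr)\Bigr).
\label{eq:tradeoff}
\end{equation}
The function $u\log(4em/u)$ is increasing on $[1,m]$, so $\log m\leq n_i\lambda_i\leq3m$. We may therefore take
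$$g_i=\Bigl\lceil\sqrt{n_i\lambda_i/\log m}\,\Bigr\rceil,$$
which is at most $m$ and at most twice the square root. The $i$th term of (\ref{eq:tradeoff}) is then $O(\sqrt{n_i\lambda_i\log m})$. Finally $n_i\lambda_i\leq(i+1)2^{-i}n\lambda_0$, so the sum is $O(\sqrt{n\lambda_0\log m})$. This quantity is at least of order $\log m$, so it absorbs the factor $n+1$ in the number of escapes. Since $\lambda_0=O(\log(2m/n))$, the theorem follows.
\end{proof}

\noindent\textit{Remark 2.} Only the relative order of the labels at each level matters to the algorithm. Thus $\prec$ is specified by $D$ permutations, whose total length is within the bound (\ref{eq:bound}) by (\ref{eq:blocks}), and a code is computed in one pass through them. If every $\cS(x)$ is independent, there are at most $n$ sets to try at each stationary point. In that case (\ref{eq:bound}) also bounds the total number of operations, given the permutations. For degenerate systems the theorem counts only the calls to $\ESC$ that succeed, as do the tables of \cite{str}. The calls that fail can be exponentially many for every enumerator, since a vertex can have exponentially many edges.

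\medskip
\noindent\textit{Remark 3.} A shorter description can be had at the cost of more steps. For $0<\varepsilon\leq1$, take instead $g_i=\lceil\varepsilon m2^{-i/2}/\log m\rceil$. Then $n_i\lambda_i/g_i\leq3(i+1)2^{-i/2}\varepsilon^{-1}\log m$, and (\ref{eq:blocks}) and (\ref{eq:tradeoff}) give
$$|\cB_i|=m^{O(1/\varepsilon)},\qquad\log T=O(\varepsilon m+\varepsilon^{-1}\log m+\log^2m).$$
So for every fixed $\delta>0$ there is an order with a description of polynomial size, and with comparisons in polynomial time, for which every run has $O(2^{\delta m})$ escapes.

\medskip
\noindent\textit{Remark 4.} By Lemma \ref{le:good}, randomly drawn permutations work with probability at least $1-2^{-m}$, even against problems constructed after the permutations are known. We do not have an efficient deterministic construction of them, so we do not obtain a uniform deterministic subexponential algorithm. The exponent in (\ref{eq:bound}) exceeds the one quoted from \cite{hz} by a factor $\sqrt{\log m}$, which comes from paying for the union bound at every level. We do not know whether this factor is necessary.

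\section{Examples}

We apply the order to two standard problems, and then show that lexicographic order fails on a very plain polytope.

\subsection{Constrained Least Squares}

Consider minimizing $\|Ex-f\|$ subject to $Ax\leq b$, where $E$ has full column rank. As in \cite{str}, we factor $E^*E=KK^*$ and substitute $y=K^*x$. The problem becomes that of finding the point of $\{y\mid A(K^*)^{-1}y\leq b\}$ nearest to $K^{-1}E^*f$. Any strictly convex quadratic objective can be treated in the same way. The substitution changes the polyhedron but not the numbers of its rows, so the one order of Theorem \ref{th:main} serves for all such objectives.

For the constraints $x\geq0$ we have $m=n$, and for distinct lower and upper bounds on each variable we have $m=2n$. In both cases the tight rows are independent, and an ascent releases one bound. The order then assigns to each set of tight bounds a fixed ranking of its members. Releasing the first bound in this ranking whose multiplier has the wrong sign solves every such problem in $\exp O(\sqrt{n\log n})$ steps.

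\subsection{Linear Programming}

Suppose that $\cP$ has a vertex and that $w\cdot x$ is bounded above on $\cP$. An \emph{exit} at a vertex $x$ will now mean an independent set $R\subseteq\cS(x)$ of $n-1$ rows such that $\cP_R$ is an edge along which $w\cdot x$ increases from $x$. We write $x^R$ for the other end of this edge. For a nondegenerate system, the iteration $x\leftarrow x^R$ is the simplex method.

\begin{theorem}
\label{th:lp}
The order in Theorem \ref{th:main} can be chosen so that, in addition, the following holds for every such linear program with $m$ rows in $\bbr^n$ and every starting vertex. Repeatedly taking the $\prec$-first exit reaches an optimal vertex after at most $\exp O(\sqrt{n\log m\log(2m/n)})$ edges.
\end{theorem}

\begin{proof}
Read ``vertex'' for ``stationary point'' and ``of larger objective value'' for ``nearer to $p$''. The proof of Lemma \ref{le:open} applies with $N=\{0\}$ and with $w$ in place of $p-x$, the extreme ray $d$ being the direction of the required edge. The proof of Lemma \ref{le:count} applies with the entries of $w$ in place of those of $p$. After increasing $c$, we may therefore include the diagrams of linear programs in the union bound of Lemma \ref{le:good}. Lemma \ref{le:greedy} and Claims \ref{cl:return} and \ref{cl:width} use only the diagram, Lemma \ref{le:open}(ii) and the goodness of the labeling. A $D$-episode now has length one, since no edge is traversed twice. So (\ref{eq:product}) holds as before.
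\end{proof}

\subsection{Half of a Cube}

The machine trials of \cite{str} are run on a cube and on a simplex, and show few ascents even from a vertex. That lexicographic order is exponential on specially deformed polyhedra is to be expected from \cite{ac,dm}. We show that no deformation is needed. It is enough to intersect a cube with a simplex and choose $p$ suitably. Here sets of equal size are compared lexicographically as increasing sequences, and a point $x\in\cP$ is \emph{$p$-visible} if the segment $[x,p]$ meets $\cP$ only at $x$.

\begin{theorem}
\label{th:half}
Let $n=3K+1$ with $K\geq2$ even, and let
$$\cP=\Bigl\{(x_0,\dots,x_{3K})\in[0,1]^n\ \Big|\ \sum_ix_i\leq n/2\Bigr\}.$$
Number the rows so that the bounds on $x_{i+1}$ precede those on $x_i$. There are a point $p$ and a $p$-visible vertex from which Algorithm \ref{al:main} with lexicographic order makes at least $3(2^K-1)$ ascents.
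\end{theorem}

\begin{proof}
Let $M$ be large in terms of $n$, and then let $\varepsilon>0$ be small. Implied constants in this proof depend only on $n$. For $k=1,\dots,K$, call $(3k-2,3k-1,3k)$ the $k$th \emph{triple}. Give its members the signs $\sigma_i$ and the weights $w_i$ listed in
$$(-1)^k\,(1,-1,1)\qquad\hbox{and}\qquad(M^{2k},M^{2k-1},M^{2k-1}).$$
Put $\gamma=\sum_{k}(-1)^kM^{2k}$. The starting point $\xi$ and the point $p$ are given by
$$\xi_0=\tfrac12,\quad p_0=\xi_0+1-\varepsilon\gamma,\qquad \xi_i=\tfrac12(1-\sigma_i),\quad p_i=\xi_i+1+\varepsilon\sigma_iw_i\quad(i\geq1).$$
Exactly $3K/2$ of the signs are negative, so $\xi$ is a vertex on the hyperplane $\sum x_i=n/2$. It is $p$-visible because $p$ lies beyond this hyperplane.

On the hyperplane we use the coordinates $y_1,\dots,y_{3K}$ defined by $x_i=\xi_i+\varepsilon\sigma_iy_i$, so that $x_0=\frac12-\varepsilon\sum\sigma_iy_i$. There $\|x-p\|^2$ is a constant plus $\varepsilon^2$ times
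$$\sum_i(y_i-w_i)^2+\tau^2,\qquad\hbox{where }\tau=\sum_i\sigma_iy_i-\gamma.$$
This function decreases, so while the iterates lie on the hyperplane, $y$ is bounded independently of $\varepsilon$. For small $\varepsilon$ the only bounds that can be tight are thus $y_i\geq0$, and all entries of $p-x$ are positive. Releasing the row $\sum x_i\leq n/2$ would then increase $\sum x_i$, so it never gives an escape. The iterates therefore stay on the hyperplane. Each ascent releases one bound $y_i\geq0$, and lexicographic order takes the least $i$ that gives an escape.

The minimizer among vectors $y$ vanishing outside a set $F$ satisfies
\begin{equation}
y_j=w_j-\sigma_j\tau\quad(j\in F),\qquad\tau=\tau_F:=\frac{\sum_{j\in F}\sigma_jw_j-\gamma}{|F|+1}.
\label{eq:stat}
\end{equation}
At a stationary point with support $F$, an index $i\notin F$ can be released exactly when $w_i>\sigma_i\tau_F$. An index with $w_i<\sigma_i\tau_F$ is neither in the support nor releasable.

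Suppose that $i$ is released. The equations $y_j=w_j-\sigma_j\tau$ for the other members of the support hold both at the current point and at the projection toward which it moves. They therefore persist until the next stationary point. For each support they define a line along which $y_i$ and $\sigma_i\tau$ increase together. The motion is in this direction, since $y_i+\sigma_i\tau<w_i$ until a stationary point is reached. Hence $i$ stays in the support, and another index $j$ can leave it only if $\sigma_j=\sigma_i$ and $\sigma_j\tau$ reaches $w_j$.

Call $U\subseteq\{3k+1,\dots,3K\}$ \emph{$k$-balanced} if it meets each triple after the $k$th either in its first member alone or in all three members.

\begin{claim}
If $U$ is $k$-balanced, then from a stationary point with support $U$ the algorithm arrives at the stationary point with support $U\cup[3k]$, and makes at least $3(2^k-1)$ ascents on the way.
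\end{claim}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Let $(u,v,z)$ be the $k$th triple, and put $\theta_F=(-1)^k\tau_F$. Split $[3k-3]$ into the set $J^+$ of indices with sign $(-1)^k$ and the set $J^-$ of the others. The weights are at most $M^{2k-3}$ on $J^+$ and at most $M^{2k-2}$ on $J^-$. For $U\subseteq F\subseteq U\cup[3k]$, equation (\ref{eq:stat}) gives
$$(|F|+1)\,\theta_F=-M^{2k}\,\mathbf 1_{u\notin F}-M^{2k-1}(\mathbf 1_{v\in F}-\mathbf 1_{z\in F})+\eta_F,$$
where $\eta_F=O(M^{2k-2})$. If $k\geq2$ and $F$ misses $J^-$, which contains $3k-5$, then $\eta_F=M^{2k-2}+O(M^{2k-3})$. For large $M$ we conclude the following.
\begin{enumerate}
\item[(i)] If $F$ meets the triple in $\emptyset$ or $\{u,v\}$, then $\theta_F<0$, and $w_j<\sigma_j\tau_F$ for all $j\in J^-$.
\item[(ii)] If $F$ meets the triple in $\{u\}$ or $\{u,v,z\}$ and misses $J^-$, then $w_j<\sigma_j\tau_F$ for all $j\in J^+$.
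\end{enumerate}
Each escape moves $\tau$ toward some $\tau_F$. As long as only indices in $[3k]$ are released, we thus have $\tau=O(M^{2k})$. The members of $U$ have weight at least $M^{2k+1}$, so none of them leaves the support. Likewise, once $u$ is in the support of a stationary point, we have $\tau=O(M^{2k-1})$ and $u$ does not leave.

Starting from $U$, by (i) the algorithm releases the members of $J^+$ in turn and loses none of them. It then releases $u$, and by (ii) the resulting support is $U\cup\{u\}$. This set is $(k-1)$-balanced, so by induction the algorithm goes on to the support $U\cup[3k-2]$, where $\tau=0$.

Next it releases $v$. The members of $J^+$ have the opposite sign and remain. By (i) the members of $J^-$ all leave and cannot be released, so $z$ is released next. By (ii) the resulting support is $U\cup\{u,v,z\}$. This set is again $(k-1)$-balanced, and the algorithm goes on to $U\cup[3k]$. The number of ascents is at least $2\cdot3(2^{k-1}-1)+3=3(2^k-1)$.
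\end{proof}

The vertex $\xi$ has empty support, so the theorem is the case $k=K$, $U=\emptyset$.
\end{proof}

The polytope of Theorem \ref{th:half} has $m=2n+1$ rows. Listing the same sets in the order of Theorem \ref{th:main} thus lowers the worst case on this polytope from at least $2^{(n-1)/3}$ escapes to $\exp O(\sqrt{n\log n})$.

\begin{thebibliography}{99}

\bibitem{adl}
Adleman, L.: Two theorems on random polynomial time. Proc. 19th IEEE Symposium on Foundations of Computer Science, 75--83 (1978)

\bibitem{ac}
Avis, D., Chv\'atal, V.: Notes on Bland's pivoting rule. Math. Programming Study 8, 24--34 (1978)

\bibitem{dlmm}
Disser, Y., Loho, G., Maat, M., Mosis, N.: Lower bounds for ranking-based pivot rules. arXiv:2512.16684 (2025)

\bibitem{dm}
Disser, Y., Mosis, N.: Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680 (2026)

\bibitem{fhz}
Friedmann, O., Hansen, T.D., Zwick, U.: Random-Facet and Random-Bland require subexponential time even for shortest paths. arXiv:1410.7530 (2014)

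\bibitem{gar}
G\"artner, B.: A subexponential algorithm for abstract optimization problems. SIAM J. Comput. 24, 1018--1035 (1995)

\bibitem{gj}
Goldberg, P.W., Jerrum, M.R.: Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning 18, 131--148 (1995)

\bibitem{hz}
Hansen, T.D., Zwick, U.: An improved version of the Random-Facet pivoting rule for the simplex algorithm. Proc. 47th ACM Symposium on Theory of Computing, 209--218 (2015)

\bibitem{hw}
Haussler, D., Welzl, E.: $\varepsilon$-nets and simplex range queries. Discrete Comput. Geom. 2, 127--151 (1987)

\bibitem{kal}
Kalai, G.: A subexponential randomized simplex algorithm. Proc. 24th ACM Symposium on Theory of Computing, 475--482 (1992)

\bibitem{msw}
Matou\v sek, J., Sharir, M., Welzl, E.: A subexponential bound for linear programming. Algorithmica 16, 498--516 (1996)

\bibitem{str}
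Stromberg, M.: A class of algorithms for quadratic minimization. arXiv:2302.09139 (2023)

\end{thebibliography}

\end{document}
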